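# On Sharp Delay Margins of Extremum Seeking of Nonlinear Static Maps with Small Disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictor-free extremum seeking (ES) for a static map with $n$ inputs. The loop contains a known constant delay $D$, an unknown time-varying delay in $[0,\bar d]$, and a disturbance bounded by $\nu^*$. On a ball around its maximizer, the map has an $L$-Lipschitz gradient and satisfies a one-point strong concavity inequality with constant $\mu$; it need not be concave. The stability conditions of Li, Zhu and Su require a dither period $\varepsilon>2^{n+1}\bar d$ and a gain with $kD<\mu/L_1^2$, where $L_1\le L$ bounds the growth of the gradient. We prove exponential practical stability under
$$\varepsilon>(n+1)\bar d,\qquad kD\min\{L,\ L_1^2/\mu\}<\pi/2,$$
provided that the initial error lies in an explicit ball and that the dither amplitude $a$ and the ratios $k\varepsilon/a^2$ and $\nu^*/a$ are small. The margin $kLD<\pi/2$ is sharp in every dimension. The factor $n+1$ is the smallest for which the averaged gradient estimate is exact for all admissible delays. For odd $n$, no zero-mean periodic demodulation signal with $\varepsilon\le(n+1)\bar d$ can guarantee convergence. For even $n$ we prove this when $\varepsilon\le n\bar d$.

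## 1. Introduction

Extremum seeking optimizes an unknown map by perturbing its input and demodulating its output. Its stability theory goes back to Krstić and Wang [2]. Quantitative bounds were obtained through the time-delay approach to averaging, for quadratic maps in [3] and for nonlinear maps in [4].

Work on ES with delays follows two lines.

- Predictor-based schemes compensate for the delay with additional controller states [5, 6].
- Predictor-free schemes rely on the robustness of the loop. Quadratic maps with large known delays are treated in [7]. Jbara, Fridman and Yang [8] allow large unknown time-varying delays for quadratic maps in discrete time, under sufficient small-gain conditions.

The closest work is that of Li, Zhu and Su [1]. They consider non-quadratic maps and switch the demodulation off after each jump of a square-wave dither. Their Theorem 2 gives practical stability under linear matrix inequalities (LMIs). It requires $\varepsilon>2^{n+1}\bar d$, and they note that $2^n\bar d$ suffices for the averaging step. Their LMIs force $kD<\mu/L_1^2$ (Remark 1). This leaves open how much delay the controller really tolerates.

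We keep their control law, weaken their smoothness assumptions, and use a family of dithers that contains theirs. Under the smallness conditions stated in the abstract, the comparison is as follows.

| | Required in [1] | This paper | Sharpness |
|---|---|---|---|
| $kD$, for $n=1$ or $L_1=L$ | $<\mu/L_1^2$ | $<\pi/(2L_1)$ | closed loop |
| $kD$, given only $\mu,L_1$ | $<\mu/L_1^2$ | $<\pi\mu/(2L_1^2)$ | averaged equation, $n\ge3$ |
| $\varepsilon/\bar d$ | $>2^{n+1}$ | $>n+1$ | exact averaging, all $n$; closed loop, odd $n$ |

In the first row the condition number disappears from the margin, and the guaranteed decay rate improves from order $\mu^2/(L_1^2D)$ to order $\mu/(L_1D)$.

Several ingredients are known. The blanking intervals are from [1], and simplex gradients are standard in derivative-free optimization [9]. The constant $\pi/2$ is classical for linear equations [10]. Our sector estimate is a Popov argument, extended to delay systems in [11]. The use of a slope bound in a frequency inequality goes back to Yakubovich; see [12] for the general framework. For discrete delayed gradient descent, step sizes of order $1/(LD)$ and rates of order $\mu/(LD)$ appear in [13, 14], with small constants. What we add is the sharp constant for the multivariable non-concave ES loop, with explicit error bounds, and the bounds on the dither period.

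**Notation.** $|\cdot|$ is the Euclidean norm, $x\cdot y$ is the inner product, and gradients are column vectors. For a signal $u$ we write $u_D(t)=u(t-D)$. Signals are Borel measurable, and differential equations hold almost everywhere.

## 2. Extremum Seeking of Scalar Case

Let $q$ be a static map with maximizer $\theta^*$. As in [1], the controller receives
$$y(t)=q\big(\theta(t-h(t))\big)+\nu(t),\qquad h(t)=D+d(t),\quad 0\le d(t)\le\bar d,\quad|\nu(t)|\le\nu^*.\tag{1}$$
Every measurable $d$ with these bounds is admissible. Put $\bar h=D+\bar d$. The control law, with gain $k>0$, is
$$\theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=kM(t-D)\,y(t)\quad(t\ge\bar h).\tag{2}$$
The estimate $\hat\theta$ is constant on $[0,\bar h]$. The error is $\tilde\theta=\hat\theta-\theta^*$, and $|\tilde\theta(0)|\le\sigma_0$.

**Assumption 1.** For $|x|<\sigma$, the functions $q(\theta^*+x)$ and $q'(\theta^*+x)$ are bounded, the latter is $L$-Lipschitz, and
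$$\mu x^2\le-x\,q'(\theta^*+x)\le L_1x^2,\qquad 0<\mu\le L_1\le L.$$

Let $\varepsilon>2\bar d$ and $p=1-2\bar d/\varepsilon$. The dither $S$ equals $a$ on the first half of each period and $-a$ on the second half. The signal $M$ vanishes for $\bar d$ time units after each jump of $S$, and otherwise equals $S/(pa^2)$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$\gamma:=1-\tfrac2\pi kL_1D>0,\qquad c_0\sigma_0<\sigma,\quad\text{where } c_0=\sqrt{1+10kL_1D/\gamma}.$$
*If $a$, $k\varepsilon/a^2$ and $\nu^*/a$ are small enough, then for all delays and disturbances in (1),*
$$|\tilde\theta(t)|\le c_0\sigma_0e^{-\gamma k\mu(t-\bar h)/50}+O\big(a+k\varepsilon/a^2+\nu^*/a\big),\qquad t\ge\bar h.$$
*Neither the constant $\pi/2$ nor the condition $\varepsilon>2\bar d$ can be relaxed, in the sense of Theorems 3(a) and 4(b).*

*Proof.* This is the case $n=1$, $L_0=L_1$ of Theorems 2–4 below. Theorem 2 also makes the last term explicit. ∎

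## 3. Extremum Seeking of Vector Case

Now let $\theta\in\mathbb R^n$ in (1)–(2), and put
$$f(x)=q(\theta^*)-q(\theta^*+x),\qquad g=\nabla f.$$

**Assumption 2.** On the ball $|x|<\sigma$, the gradient $g$ is $L$-Lipschitz, $|q(\theta^*+x)|\le q_0$, $|g(x)|\le q_1$, and
$$x\cdot g(x)\ge\mu|x|^2,\qquad |g(x)|^2\le L_0\,x\cdot g(x),\tag{3}$$
with $\mu>0$. We write $\ell=\min\{L,L_0\}$, so that $\mu\le\ell$.

The second inequality in (3) only names a constant. If $|g(x)|\le L_1|x|$, it holds with $L_0=L_1^2/\mu$, and for $n=1$ with $L_0=L_1$. Hence Assumptions 3–4 of [1] imply Assumption 2, with $L$ equal to their Hessian bound $q_2$. Their condition on the variation of the Hessian is not needed.

Choose unit vectors $s_1,\dots,s_m$ such that
$$\sum_js_j=0,\qquad\sum_js_js_j^{\rm T}=\frac mnI.\tag{4}$$
The vertices of a regular simplex give $m=n+1$. Let $\varepsilon>m\bar d$, and choose $p\in(0,1]$ with $(1-p)\varepsilon/m\ge\bar d$. On the $j$th slot $[(j-1)\varepsilon/m,\ j\varepsilon/m)$ define
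$$S(t)=as_j,\qquad M(t)=\begin{cases}0,&t<(j-p)\varepsilon/m,\\ \dfrac{n}{ap}\,s_j,&t\ge(j-p)\varepsilon/m,\end{cases}\tag{5}$$
and extend both signals with period $\varepsilon$. The dithers of [1] are the case $m=2^n$, $s_j\in\{\pm1\}^n/\sqrt n$, $p=\frac12$. Their componentwise amplitude is $a/\sqrt n$.

Whenever $M(t)\ne0$, the times $t$ and $t-d$ lie in the same slot for every $d\in[0,\bar d]$. Consequently
$$\int_0^\varepsilon M(t)\,dt=0,\qquad\frac1\varepsilon\int_0^\varepsilon M(t)S^{\rm T}(t-d(t))\,dt=I\quad\text{for all admissible }d.\tag{6}$$

Let $J$ be an interval of length at most $\varepsilon$, and let $b$ be a scalar function with $|b|\le\bar b$. Then $\int_JMb=\frac{n\varepsilon}{am}\sum_jb_js_j$ with $|b_j|\le\bar b$. By (4) and the Cauchy–Schwarz inequality,
$$\Big|\int_JM(t)b(t)\,dt\Big|\le\frac{\sqrt n\,\varepsilon}{a}\,\bar b.\tag{7}$$

We next transform the closed loop into a perturbed equation with constant delay. Define
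$$\Delta=\frac{\sqrt n\,k\varepsilon(q_0+\nu^*)}{a},\qquad\bar w=\frac{\sqrt n}{a}\Big(\frac{La^2}{2}+\nu^*+3q_1\Delta\Big).\tag{8}$$
As long as $|\tilde\theta|+a<\sigma$, inequality (7) gives
$$|\tilde\theta(t)-\tilde\theta(t')|\le\Delta\quad\text{for }|t-t'|\le\varepsilon.\tag{9}$$

Put $t_i=\bar h+i\varepsilon$. Let $z$ be the piecewise linear interpolant of the values $\tilde\theta(t_i)$, with $z=\tilde\theta(0)$ before $\bar h$. Suppose that $|\tilde\theta|+a<\sigma$ up to time $t_{i+1}$. Then $|z|+a<\sigma$ and $|z-\tilde\theta|\le\Delta$ up to that time. For $t\in(t_i,t_{i+1})$,
$$\dot z(t)=\frac k\varepsilon\int_{t_i}^{t_{i+1}}M(\tau-D)\Big[q\big(\theta^*+\tilde\theta(\tau-h(\tau))+S(\tau-D)\big)+\nu(\tau)\Big]d\tau .$$

Put $x=z(t-D)$. The times $\tau-h(\tau)$ and $t-D$ differ by at most $2\varepsilon$, so $|\tilde\theta(\tau-h(\tau))-x|\le3\Delta$. The bracket therefore differs from $q(\theta^*+x)-g(x)\cdot S(\tau-D)$ by at most $La^2/2+\nu^*+3q_1\Delta$. By (6) and (7),
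$$\dot z(t)=-k\,g\big(z(t-D)\big)+k\,w(t),\qquad|w(t)|\le\bar w.\tag{10}$$
We call (10) with $w=0$ the *averaged equation*.

The main theorem uses constants $(\delta,c_0,c_1)$ given by either of two options.

**Option (i): the full delay range.** If $\gamma:=1-\frac2\pi k\ell D>0$, take
$$\delta=\frac{\gamma k\mu}{50},\qquad c_0^2=1+\frac{10k\ell D}{\gamma},\qquad c_1=\frac{66}{\gamma^{3/2}}.$$

**Option (ii): no overshoot.** If $kL_0D<1$, choose $\lambda>0$ so small that $N:=(1+3\lambda)kL_0D\,e^{\lambda k\mu D}<1-\lambda$. Take
$$\delta=\lambda k\mu,\qquad c_0=1,\qquad c_1^2=\frac1\lambda\Big[\frac{(1+2N)^2}{4(1-\lambda-N)}+N\Big].$$

**Theorem 2.** *Under Assumption 2, consider (1)–(2) with the dithers (5), which exist for every $\varepsilon>(n+1)\bar d$. Let $(\delta,c_0,c_1)$ be given by option (i) or (ii), and suppose that*
$$\max\{c_0\sigma_0,\ c_1\bar w/\mu\}+\Delta+a<\sigma.\tag{11}$$
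*Then, for all delays and disturbances in (1), the input satisfies $|\theta(t)-\theta^*|<\sigma$, and for $t\ge\bar h$,*
$$|\tilde\theta(t)|\le\Big[c_0^2\sigma_0^2e^{-2\delta(t-\bar h)}+\big(1-e^{-2\delta(t-\bar h)}\big)\frac{c_1^2\bar w^2}{\mu^2}\Big]^{1/2}+\Delta.\tag{12}$$
*The error is thus exponentially attracted to the ball of radius $c_1\bar w/\mu+\Delta$. If $c_0\sigma_0<\sigma$, condition (11) holds whenever $a$, $k\varepsilon/a^2$ and $\nu^*/a$ are small enough.*

*Proof.* See Appendix A.

If the constants $\mu$ and $L$ are valid on all of $\mathbb R^n$, then $\sigma$ is arbitrary, and the result is semi-global throughout the range $kLD<\pi/2$.

**Remark 1.** In the notation of [1, Theorem 2], the principal submatrices of the LMI $\Omega_0<0$ give
$$2(k\mu-\delta)P>Q+k^2L_1^2P^2/R,\qquad Q>\lambda_1L_1^2,\qquad\lambda_1>k^2D^2R.$$
Since $D^2R+P^2/R\ge2DP$, for $D>0$ it follows that
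$$0<\delta<k\mu-k^2L_1^2D\le\frac{\mu^2}{4L_1^2D}.\tag{13}$$
So option (ii) already covers every $(k,D,\sigma_0,\sigma)$ allowed there, once $a$, $k\varepsilon/a^2$ and $\nu^*/a$ are small. Option (i) enlarges the delay range by a factor of at least $\pi/2$, and by at least $\pi L_1/(2\mu)$ when $n=1$ or $L_1=L$. With $k\ell D=\pi/4$ it gives $\delta=\pi\mu/(400\ell D)$. The numerical constants in the two options are not optimized, and we do not claim a smaller error bound than [1] for every parameter set.

The next two theorems show that the delay conditions are sharp.

**Theorem 3.**

*(a) Let $k\ell D>\pi/2$, $\nu=0$ and $0<|\tilde\theta(0)|<\sigma$. The map $q(\theta)=-\ell|\theta-\theta^*|^2/2$ satisfies Assumption 2 with the given $\mu,L,L_0$. If $a$ and $\varepsilon/a^2$ are small enough, then $|\tilde\theta|$ reaches $\sigma$, for all dithers (5) and all admissible delays.*

*(b) Let $n\ge3$, $L_1\le\pi/(2kD)<L_1^2/\mu$ and $0<r<\sigma$. There is a smooth map with $x\cdot g(x)\ge\mu|x|^2$ and $|g(x)|\le L_1|x|$ whose averaged equation has a nonconstant periodic solution on the sphere $|x|=r$. Its linearization at the origin is exponentially stable.*

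**Theorem 4.**

*(a) Bounded $\varepsilon$-periodic signals $S,M$ satisfying (6) exist if and only if $\varepsilon>(n+1)\bar d$.*

*(b) Let $\varepsilon\le2\lceil n/2\rceil\bar d$, let $M$ be bounded and $\varepsilon$-periodic with zero mean, and let $S$ and $k$ be arbitrary. There are an admissible delay and a map $q(\theta)=c-\mu|\theta-\theta^*|^2/2$ such that, with $\nu=0$, the loop (2) satisfies*
$$|\tilde\theta(0)|=\sigma_0,\qquad\limsup_{t\to\infty}|\tilde\theta(t)|\ge\sigma_0.$$

*Proof.* See Appendices B and C.

**Remark 2.** For $\ell\ge5\mu$ and $D>0$, the order $\mu/(\ell D)$ of the decay rate is optimal for the averaged equation. Indeed, $k\ell D\le\pi/2$ implies $k\mu D<1/e$. Then $s+k\mu e^{-sD}$ has a real zero in $[-ek\mu,0)$. For $f=\mu|x|^2/2$ this mode is excited by every nonzero constant history (Appendix B). The rate is therefore at most $e\pi\mu/(2\ell D)$.

## 4. Examples

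We use the two examples of [1] and the "real bounds" reported there. Our ultimate bounds (UB) are the values of $c_1\bar w/\mu+\Delta$ under option (ii) with $\lambda=\frac12$, rounded up.

### 4.1. Scalar Case

Let $q(\theta)=\theta^3/3-\theta$ and $\theta^*=-1$. The data are $\sigma_0=1.6$, $\sigma=1.7$, $\mu=0.3$, $q_0=3.861$, $q_1=6.29$, $L=5.4$ and $L_0=L_1=3.73$. We use the dithers of [1] with $k=0.002$, $a=0.04$, $\varepsilon=0.0005$, $\bar d=0.0001$ and $\nu^*=0.0002$. All rows have $\delta=0.0003$.

| | $D$ | UB |
|---|---|---|
| [1] | 1 | 0.732 |
| Theorem 2 | 1 | 0.569 |
| [1] | 2.42 | 0.900 |
| Theorem 2 | 8 | 0.870 |

At this gain, (13) restricts the LMIs of [1] to $D<10.8$, however small the other parameters are. Option (i) covers every $D\le210$ when $\sigma_0$, $a$, $\varepsilon/a^2$ and $\nu^*/a$ are small enough.

### 4.2. Vector Case

Let $q(\theta)=-|\theta|^2/2-|\theta|^4/24$ on $\mathbb R^2$. The data are $\sigma_0=0.9$, $\sigma=1$, $\mu=1$, $q_0=1.1668$, $q_1=1.8857$, $L=2$ and $L_0=1.9693\ge L_1^2/\mu$. Take $k=0.004$, $a=0.06\sqrt2$, $D=8$ and $\bar d=\nu^*=0.001$. All rows have $\delta=0.002$.

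| | dithers | $\varepsilon$ | UB |
|---|---|---|---|
| [1] | $m=4,\ p=1/2$ | 0.01 | 0.382 |
| Theorem 2 | $m=4,\ p=1/2$ | 0.01 | 0.358 |
| Theorem 2 | $m=3,\ p=1/4$ | 0.004 | 0.283 |

The last period is not allowed in [1]. For $n=10$, the required period falls from $2048\,\bar d$ to $11\,\bar d$.

## 5. Conclusion

For small dither amplitude, fast dithers and small disturbance, the constant-delay margin of predictor-free ES over the maps of Assumption 2 is $\pi/(2k\ell)$. This is the same as for the quadratic maps in that class. The delay uncertainty can be any fraction of the dither period below $1/(n+1)$, and for odd $n$ this fraction is optimal. For even $n$ and $n\bar d<\varepsilon\le(n+1)\bar d$, exact averaging is impossible, but we have not determined the shortest period that permits convergence.

## Appendix A. Proof of Theorem 2

We use the following classical fact [10]. For $b>0$, the equation $\dot x=-bx_D$ is exponentially stable if $bD<\pi/2$. If $bD>\pi/2$, the function $s+be^{-sD}$ has a zero with positive real part.

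**Lemma 1.** *For all real $\omega$,*
$$\cos\omega+\frac{\omega^2}{\pi}\ge\frac\pi4,\qquad\frac{\sin\omega}{\omega}-\frac4{\pi^2}\cos\omega\le\frac2\pi.\tag{a.1}$$

*Proof.* Both left sides are even, and equality holds at $\omega=\pi/2$. The first has derivative $2\omega/\pi-\sin\omega$, which is negative on $(0,\pi/2)$ and positive afterwards.

On $(0,\pi)$, the second has derivative
$$\sin\omega\,\Big[\frac4{\pi^2}-\frac{1-\omega\cot\omega}{\omega^2}\Big]=\sin\omega\,\Big[\frac4{\pi^2}-\sum_{j\ge1}\frac2{j^2\pi^2-\omega^2}\Big].$$
The bracket decreases and vanishes at $\pi/2$, so the maximum on $[0,\pi]$ is attained there. For $\omega\ge\pi$, the left side is at most $1/(2\pi)+4/\pi^2<2/\pi$. ∎

**Lemma 2.** *Let $D,T>0$, let $U:[-D,T]\to\mathbb R^n$ be Lipschitz, and put*
$$\mathcal J=U\cdot U_D+\frac{D^2}\pi|\dot U|^2-\frac\pi4|U_D|^2.$$
*Then*
$$\int_0^T\mathcal J\,dt\ge-\frac D\pi|U(T)|^2-I_0,\qquad I_0=\int_{-D}^0\Big(\frac{|U|^2}2+\frac{D^2}\pi|\dot U|^2\Big)dt+0.27D\,|U(-D)|^2.$$

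*Proof.* Fix $0<b<\pi/(2D)$. Extend $U$ to $t>T$ by solving $\dot U=-bU_D$, and to $t<-D$ by $U(t)=e^{(t+D)/D}U(-D)$. The extension lies in $H^1(\mathbb R)$. Plancherel's theorem and the first inequality in (a.1) give $\int_{\mathbb R}\mathcal J\ge0$.

For $t>T$ we have $\mathcal J\le U\cdot U_D=-\frac1{2b}\frac d{dt}|U|^2$. Hence $\int_T^\infty\mathcal J\le|U(T)|^2/(2b)$.

For $t<0$ we use $U\cdot U_D\le\frac12|U|^2+\frac12|U_D|^2$. This gives $\int_{-\infty}^0\mathcal J\le I_0$, because
$$\int_{-\infty}^{-D}\Big[\Big(1-\frac\pi4\Big)|U|^2+\frac{D^2}\pi|\dot U|^2\Big]dt=\frac D2\Big(1-\frac\pi4+\frac1\pi\Big)|U(-D)|^2\le0.27D\,|U(-D)|^2.$$
Combine the three estimates and let $b\to\pi/(2D)$. ∎

**Lemma 3.** *Let Assumption 2 hold and let $w$ be bounded. Suppose that $z=z_0$ for $t\le0$, and that $\dot z=-kg(z_D)+kw$ and $|z|<\sigma$ on $[0,T]$. Under either option,*
$$|z(T)|^2\le c_0^2e^{-2\delta T}|z_0|^2+\frac{2\delta c_1^2}{\mu^2}\int_0^Te^{-2\delta(T-t)}|w(t)|^2dt.\tag{a.2}$$

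*Proof.* **Step 1: normalization and a basic identity.** Rescale $f$, $w$ and time so that $k=\ell=1$ in option (i), and $k=L_0=1$ in option (ii). Inequality (a.2) is invariant under this scaling. We now have
$$\mu\le1,\qquad|g(x)|\le|x|,\qquad0\le f(x)\le|x|^2/2.$$

Put $u=g(z)$, $v=\dot z$ and $\chi=e^{\delta D}$. Thus $v=0$ for $t<0$, and $v=w-u_D$ for $t>0$. Let $\langle\phi,\psi\rangle=\int_0^Te^{2\delta t}\phi\cdot\psi\,dt$, with norm $\|\cdot\|$. Define the nonnegative numbers
$$V=\|v\|,\quad Z=\|z_D\|,\quad W=\|w\|,\quad Y=W/\sqrt\mu,\quad X=\langle z_D,u_D\rangle^{1/2}.$$
Then $\sqrt\mu Z\le X$ and $W\le Y$. Since $v$ vanishes for negative times,
$$\|v_D\|\le\chi V,\qquad\|z-z_D\|\le\chi DV.\tag{a.3}$$
Integrating the derivative of $\frac12e^{2\delta t}|z|^2$ gives
$$\tfrac12e^{2\delta T}|z(T)|^2=\tfrac12|z_0|^2+\delta\|z\|^2-X^2+\langle z_D,w\rangle+\langle z-z_D,v\rangle.\tag{a.4}$$

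**Step 2: option (ii).** By (3), $\|u_D\|\le X$, so $V\le X+Y$. Here $\delta=\lambda\mu$ and $\chi D<1$. Therefore
$$\delta\|z\|^2\le\lambda\big(X+\chi D(X+Y)\big)^2\le\lambda X^2+3\lambda\chi D(X+Y)^2.$$
The last four terms of (a.4) then sum to at most
$$-(1-\lambda)X^2+XY+N(X+Y)^2\le\Big[\frac{(1+2N)^2}{4(1-\lambda-N)}+N\Big]Y^2.$$
This proves (a.2) for option (ii).

**Step 3: option (i), reduction to a bound on $V$.** Put $\rho=2D/\pi=1-\gamma$. Since $\delta=\gamma\mu/50$ and $D<\pi/2$,
$$\chi\le1+0.032\gamma,\qquad\chi D\le1.63,\qquad\chi^2\rho\le1.$$
By (a.3),
$$\delta\|z\|^2\le2\delta Z^2+2\delta\chi^2D^2V^2\le2\delta Z^2+0.11\gamma V^2.\tag{a.5}$$
Since $\chi+2\delta\chi^2D\le1.1$, identity (a.4) and the first inequality in (a.5) give
$$\tfrac12e^{2\delta T}|z(T)|^2\le\tfrac12|z_0|^2-0.96\mu Z^2+ZW+1.1DV^2.\tag{a.6}$$
For $D=0$ this already implies (a.2). For $D>0$, Steps 4 and 5 prove that
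$$0.65\gamma V^2\le1.8|z_0|^2+3\delta Z^2+4.3VY+Y^2.\tag{a.7}$$

**Step 4: the case $\ell=L$.** Here $g$ is $1$-Lipschitz. We first show that
$$|g(x)|^2\le2f(x)\quad\text{for }|x|<\sigma.\tag{a.8}$$
By (3), the solution of $\dot\xi=-g(\xi)$ with $\xi(0)=x$ stays in the ball. Along it, $|\frac d{dt}g(\xi)|\le|g(\xi)|$, so $|g(\xi(t))|\ge e^{-t}|g(x)|$. Hence $f(x)\ge\int_0^\infty|g(\xi)|^2dt\ge|g(x)|^2/2$.

Apply Lemma 2 to $U=e^{\delta t}u$. We have $|\dot u|\le|v|$ and
$$|\dot U|^2=e^{2\delta t}|\dot u|^2+\delta\tfrac d{dt}|U|^2-\delta^2|U|^2.$$
Thus $\int_0^T|\dot U|^2\le V^2+\delta|U(T)|^2$. Also,
$$\chi I_0\le\chi D\,(0.77+\delta^2D^2/\pi)|z_0|^2\le1.3|z_0|^2.$$
After multiplication by $\chi$, Lemma 2 gives
$$\langle u,u_D\rangle\ge\frac\pi{4\chi}\big(\|u_D\|^2-\chi^2\rho^2V^2\big)-\frac{\chi(1+\delta D)D}{\pi}|U(T)|^2-1.3|z_0|^2.$$
Here $\chi(1+\delta D)D/\pi\le\chi^2\rho/2\le\frac12$. By (a.8), the subtracted terminal term is at most $e^{2\delta T}f(z(T))$.

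On the other hand, differentiating $e^{2\delta t}f(z)$ gives
$$e^{2\delta T}f(z(T))\le\tfrac12|z_0|^2+\delta\|z\|^2-\langle u,u_D\rangle+\langle u,w\rangle.$$
When the two inequalities are combined, the terminal terms cancel:
$$\frac\pi{4\chi}\big(\|u_D\|^2-\chi^2\rho^2V^2\big)\le1.8|z_0|^2+\delta\|z\|^2+\|u\|W.$$
Now use (a.5) together with
$$\|u_D\|^2\ge V^2-2VW,\qquad1-\chi^2\rho^2\ge\gamma,\qquad0.76\le\frac\pi{4\chi}\le0.79,$$
$$\|u\|\le\|u_D\|+\chi DV\le2.63V+W.$$
The result is (a.7).

**Step 5: the case $\ell=L_0$.** As in Step 2, $V\le X+Y$. Put $\beta=4D/\pi^2\le0.637$. Differentiating $e^{2\delta t}f(z_D)$ and using $f\ge0$ gives
$$0\le\tfrac12|z_0|^2+\delta Z^2-\langle v,v_D\rangle+\langle w,v_D\rangle.$$
Add $\beta$ times this inequality to (a.4), whose left side is nonnegative. This gives
$$X^2-XY\le0.82|z_0|^2+\delta\|z\|^2+0.64\delta Z^2+0.66VW+\langle z-z_D-\beta v_D,v\rangle.\tag{a.9}$$

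Let $\psi=e^{\delta t}v$ on $[0,T]$ and $\psi=0$ elsewhere. The last term of (a.9) equals
$$\int_{\mathbb R}\psi(t)\cdot\Big[\int_0^De^{\delta s}\psi(t-s)\,ds-\beta\chi\,\psi(t-D)\Big]dt.$$
Replacing $e^{\delta s}$ and $\chi$ by $1$ changes this by at most $(\chi-1)(D+\beta)V^2\le0.08\gamma V^2$. The real part of the symbol of the resulting convolution is
$$D\Big[\frac{\sin\omega D}{\omega D}-\frac4{\pi^2}\cos\omega D\Big]\le\rho,$$
by (a.1). By Plancherel's theorem, the last term of (a.9) is at most $(1-0.92\gamma)V^2$.

Next, $X-Y/2\ge V-3Y/2$ implies $(X-Y/2)^2\ge V^2-3VY$. Indeed, one can square if $V\ge3Y/2$, and otherwise the right side is nonpositive. So $X^2-XY\ge V^2-3VY-Y^2/4$. With (a.5), inequality (a.9) becomes
$$0.81\gamma V^2\le0.82|z_0|^2+2.64\delta Z^2+3.66VY+Y^2/4,$$
which implies (a.7).

**Step 6: conclusion.** Insert $4.3VY\le0.25\gamma V^2+18.5Y^2/\gamma$ into (a.7). We obtain
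$$V^2\le\frac{4.5}\gamma|z_0|^2+0.15\mu Z^2+\frac{49}{\gamma^2}Y^2.$$
Substitute this into (a.6), and use $1.1D\le1.73$ and $-0.7\mu Z^2+ZW\le0.36Y^2$. Then
$$e^{2\delta T}|z(T)|^2\le\Big(1+\frac{10D}\gamma\Big)|z_0|^2+\frac{171}{\gamma^2\mu}W^2.$$
Since $2\delta c_1^2/\mu^2=174.24/(\gamma^2\mu)$, this proves (a.2). ∎

Lemma 3 also shows that, for $k\ell D<\pi/2$, every solution of the averaged equation that stays in the ball tends to zero, whatever its history. It suffices to replace the history by the constant $z(0)$ and to put the discrepancy into a function $w$ supported on $[0,D]$.

*Proof of Theorem 2.* The right side of (2) is measurable in $t$ and Lipschitz in the history while the input stays in the ball. A unique solution therefore exists up to the first time at which $|\tilde\theta|+a=\sigma$.

Let $B=\max\{c_0\sigma_0,c_1\bar w/\mu\}$. We show by induction that $|z|\le B$ and $|\tilde\theta|\le B+\Delta$ up to time $t_i$. This holds for $i=0$.

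Assume it holds for $i$. On $[t_i,t_{i+1}]$, inequality (9) gives $|\tilde\theta|\le|z(t_i)|+\Delta\le B+\Delta$ for as long as $|\tilde\theta|+a<\sigma$. By (11) and continuity, this persists up to $t_{i+1}$. Hence (10) holds on $[\bar h,t_{i+1}]$.

Lemma 3, with time origin $\bar h$, bounds $|z(t)|^2$ on this interval by the bracket in (12). That bracket is at most $B^2$, which closes the induction. Finally, $|\tilde\theta-z|\le\Delta$ gives (12), and the feasibility statement follows from (8). ∎

## Appendix B. Proof of Theorem 3

**(a)** Put $b=k\ell$. Let $x$ solve $\dot x=-bx_D$ with constant history $x_0=\tilde\theta(0)\ne0$. Its Laplace transform is
$$\frac{1-b(1-e^{-sD})/s}{s+be^{-sD}}\;x_0.$$
At a zero $s$ of the denominator, the numerator equals $-b/s\ne0$. So every characteristic root is a pole. One of these roots has positive real part, and therefore $x$ is unbounded. Fix $T$ with $|x(T)|>2\sigma$.

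Suppose that $|\tilde\theta|<\sigma$ for all time, and that $a<\sigma$. Then (10) holds, with $q_0,q_1$ taken on the ball of radius $2\sigma$. By linearity, $|z(\bar h+T)-x(T)|\le C\bar w$, where $C$ depends only on $k,\ell,D,T$. By (8), $\bar w\to0$ as $a\to0$ and $\varepsilon/a^2\to0$. This contradicts $|z|<\sigma$.

**(b)** Put $\omega=\pi/(2kD)$. The hypotheses allow us to choose
$$c\in(\mu,L_1),\qquad s\in(\mu/\omega,\ L_1^2/\omega^2)\subset(0,1).$$
Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$ and $\xi(x)=(|x'|,x'')\in\mathbb R^{n-1}$. Define
$$\xi_0=(r\sqrt s,\ r\sqrt{1-s},\ 0,\dots,0),\qquad b_0=(\omega r\sqrt s,\ 0,\dots,0).$$
The strict inequalities $b\cdot\xi_0>\mu r^2$ and $|b|<L_1r$ hold for $b=b_0$ and for $b=c\xi_0$. They therefore hold on the segment joining these two vectors.

Let $\zeta$ be smooth and supported in the unit ball, with $0\le\zeta\le1$ and $\zeta(0)=1$. For small $\eta>0$ put
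$$F(\xi)=\frac c2|\xi|^2+\eta^2\tanh\Big(\frac{(b_0-c\xi_0)\cdot(\xi-\xi_0)}{\eta^2}\Big)\,\zeta\Big(\frac{\xi-\xi_0}\eta\Big).$$
Then $\nabla F(\xi_0)=b_0$. For $|\xi-\xi_0|\le\eta$, the gradient lies within $O(\eta)$ of the segment. Elsewhere it equals $c\xi$. So $\xi\cdot\nabla F\ge\mu|\xi|^2$ and $|\nabla F|\le L_1|\xi|$ everywhere, once $\eta$ is small.

The function $f(x)=F(\xi(x))$ is smooth, because the perturbation avoids the set $x'=0$. It inherits both inequalities. On the circle $\xi(x)=\xi_0$ we have $g(x)=(\omega x',0)$.

Identify $\mathbb R^2$ with $\mathbb C$, take $x'(t)=r\sqrt s\,e^{ik\omega t}$, and keep $x''$ at its value on the circle. Since $k\omega D=\pi/2$, we have $\dot x'=-k\omega x'_D$. This is the required periodic solution. The linearization at the origin is $\dot x=-kcx_D$, and $kcD<\pi/2$. ∎

## Appendix C. Proof of Theorem 4

**(a)** The simplex dithers (5) prove sufficiency. For necessity, assume $\bar d>0$ and regard time modulo $\varepsilon$.

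Fix $d_0\in[0,\bar d]$. Compare (6) for $d=0$ and for $d=d_0\mathbf 1_E$, where $E$ is an arbitrary measurable set. This gives $M(t)\big(S(t-d_0)-S(t)\big)^{\rm T}=0$ for almost every $t$. By Fubini's theorem, for almost every $t$ with $M(t)\ne0$, the signal $S$ equals $S(t)$ almost everywhere on the window $[t-\bar d,t]$. Call such $t$ *good*.

If $\bar d\ge\varepsilon$, then $S$ is constant almost everywhere, which contradicts (6). So $\bar d<\varepsilon$. Windows belonging to different values of $S$ have disjoint interiors. Hence $S$ takes only finitely many values at good times.

Let $v_1,\dots,v_r$ be the values taken on sets $E_1,\dots,E_r$ of good times of positive measure. Each $E_j$ contains two distinct points, so the set $\{S=v_j\}$ has measure greater than $\bar d$. Thus $\varepsilon>r\bar d$.

Put $b_j=\int_{E_j}M$. By (6) with $d=0$,
$$\sum_jb_j=0,\qquad\sum_jb_jv_j^{\rm T}=\varepsilon I.$$
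The first identity bounds the rank of the second sum by $r-1$. Hence $r\ge n+1$.

**(b)** Put $r=2\lceil n/2\rceil$ and $\tau=\varepsilon/r\le\bar d$. Define
$$b_j(s)=\int_{s+j\tau}^{s+(j+1)\tau}M(t)\,dt.$$
These vectors are continuous in $s$ and $r$-periodic in $j$, and $b_0+\dots+b_{r-1}=0$. We claim that for some $s$ they span a proper subspace of $\mathbb R^n$.

For even $n$ we have $r=n$, so this holds for every $s$. For odd $n$, let $\varphi(s)=\det(b_0(s),\dots,b_{n-1}(s))$. Since $b_n=-(b_0+\dots+b_{n-1})$,
$$\varphi(s+\tau)=\det(b_1(s),\dots,b_n(s))=(-1)^n\varphi(s)=-\varphi(s).$$
So $\varphi$ has a zero, which proves the claim. Fix such an $s$, and a unit vector $v$ orthogonal to all the $b_j(s)$.

Number the points $\tau_j$ of the grid $s+\tau\mathbb Z$ so that $\tau_0\le\bar d<\tau_1$. Then $\tau_0\ge0$. Choose the admissible delay
$$h(t)=t-\tau_j\quad\text{for }t\in[D+\tau_j,\ D+\tau_{j+1}).$$
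On each of these intervals, $y$ equals the constant $q(\theta(\tau_j))$. For $j\ge1$, the increment of $\hat\theta$ over the interval is therefore a multiple of some $b_i(s)$, and is orthogonal to $v$.

Take $\theta^*=\hat\theta(0)+\sigma_0v$, and choose $c$ so that $q(\hat\theta(0)+S(\tau_0))=0$. Then $\hat\theta$ does not move before time $D+\tau_1$. It follows that $v\cdot\tilde\theta(D+\tau_j)=-\sigma_0$ for every $j\ge1$. ∎
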